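# FROM WEAK ACCURACY TO LIST SIZE IN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many guesses per example turn accuracy $\gamma$ into error $\varepsilon$? In distribution-free realizable learning the answer is about $1/\gamma$, in agreement with the linear list spectrum that Dewasurendra proved for product classes. The boosting argument behind this answer reweights the data. It is unavailable when the learner relies on independence among its inputs.

We answer the question for every directed or undirected graphical model on finitely many inputs, with countable domains and label sets and no limit on samples or computation. If the marginal factors over an undirected graph with independence number $\alpha$, then for small $\gamma$ and $\varepsilon$ the worst-case list size is

$$\Theta_\alpha\!\left(\gamma^{-\alpha}\,\varepsilon^{-(\alpha-1)}\right).$$

A Bayesian network with no unshielded collider obeys the law of its skeleton. With such a collider no list size suffices: for every $L$, some class has accuracy at least $1/192$ and $L$-list error at least $1/4$.

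The upper bound comes from an exact formula for the limiting list risks of every class of positive accuracy under an undirected model. The formula reduces learning to finite arrays, where the Loomis–Whitney inequality applies. It also shows that the positive optimal accuracies under such a model form a discrete set of algebraic numbers that depends only on $\alpha$.

## 1 INTRODUCTION

A multiclass problem that cannot be learned may still admit a predictor that is sometimes right, or a short list that is almost always right. Without assumptions on the marginal, these relaxations are equivalent. Brukhim et al. (2023) prove that a finite least list size $K$ and the best weak accuracy $\gamma$ satisfy $K\gamma=1$. Dewasurendra (n.d.) proves that the limiting error of $L$ guesses is $(1-L/K)_+$, and that both quantities multiply over Cartesian products of tasks.

A Cartesian product assumes that each label depends on its own input. We allow the label to couple all the inputs arbitrarily, and assume instead that the inputs satisfy independence relations. The marginal may be a product distribution, a Markov chain, or any other graphical model. Such assumptions enlarge what can be learned. Convex sets, for example, have infinite VC dimension in the plane but are learnable under product marginals (Holzman et al., 2026).

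The equivalence then fails. Give two independent items unknown cluster names, and let the label be their common name if they agree and $0$ otherwise. We show that the best accuracy is $4/9$ and that the limiting error of $L\ge2$ guesses is exactly $1/(4(L-1))$. The accuracy is not the reciprocal of an integer, and no fixed list size has vanishing error. It is not evident that any relation between accuracy and list size should remain.

We determine when one does. Let $\Lambda(\gamma,\varepsilon)$ be the least list size that reaches limiting error $\varepsilon$ for every class of optimal accuracy at least $\gamma$. Domains and label sets are countable throughout. For an undirected model with independence number $\alpha$, and all sufficiently small $\gamma$ and $\varepsilon$,

$$c_\alpha\,\gamma^{-\alpha}\varepsilon^{1-\alpha}\;\le\;\Lambda(\gamma,\varepsilon)\;\le\;\left\lceil\gamma^{-\alpha}\varepsilon^{1-\alpha}\right\rceil. \tag{1}$$

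The complete graph has $\alpha=1$ and gives the distribution-free law. For $r$ independent inputs $\alpha=r$, and for a Markov chain of length $r$ we have $\alpha=\lceil r/2\rceil$. The number of labels does not appear. Among directed models, (1) holds exactly for those with no unshielded collider. For all the others, $\Lambda$ is infinite already at fixed positive $\gamma$ and $\varepsilon$.

The proof replaces reweighting by restriction to grids. A set of positive probability contains a sampled grid with positive probability, and the uniform distribution on that grid belongs to the model. This yields a first, very long list. We then show that the uncertainty which survives unlimited data is witnessed by a finite array whose slices the class can duplicate and rearrange at will. Weak accuracy limits the number of labels on each line of this array. Loomis–Whitney converts that limit into a tail bound for the whole array.

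**Contributions.**

1. We prove the sharp law (1) for every undirected model. The sample size of the list learner depends only on the graph, $\gamma$, $\varepsilon$, and the sample size of the weak learner.
2. We classify the Bayesian networks for which weak accuracy bounds list size.
3. We determine the limiting risk at every list size, for every class of positive accuracy under an undirected model.
4. We identify the possible optimal accuracies under undirected models, and show that accuracy need not multiply across tasks with coupled inputs.

## 2 Setting

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_r$ and $\mathcal Y$ be nonempty and countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. For an undirected graph $G$ on $[r]$, let $\mathcal D(G)$ consist of the distributions

$$D(x)=\prod_{C\text{ a clique of }G}\psi_C(x_C),\qquad \psi_C\ge0.$$

Write $\alpha$ for the independence number of $G$. For a directed acyclic graph $G$, let $\mathcal D(G)$ consist of the products $\prod_vD_v(x_v\mid x_{\mathrm{pa}(v)})$ of probability kernels. An *unshielded collider* is a vertex with two nonadjacent parents. The *skeleton* is the underlying undirected graph.

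A randomized $L$-list learner knows $G$ and $\mathcal H$. It receives $n$ independent points from $D$ labeled by $h$, and outputs a function that assigns at most $L$ labels to each point. For $L\ge1$ and an independent test point $X\sim D$, put

$$\mathfrak R_L(n;\mathcal H)=\inf_A\sup_{D\in\mathcal D(G)}\sup_{h\in\mathcal H}\mathbb P\{h(X)\notin A(S)(X)\}.$$

This is nonincreasing in $n$. The *list spectrum* and the *optimal accuracy* are

$$\rho_L(\mathcal H)=\lim_{n\to\infty}\mathfrak R_L(n;\mathcal H),\qquad\gamma(\mathcal H)=1-\rho_1(\mathcal H).$$

Let $\Lambda_G(\gamma,\varepsilon)$ be the least $L$ such that $\gamma(\mathcal H)\ge\gamma$ implies $\rho_L(\mathcal H)\le\varepsilon$, over all domains, label sets, and classes. It is infinite if there is no such $L$. Except in Theorem 2 and Section 6, $G$ is undirected.

**Grids.** Let $T\subseteq[r]$, and let $C_1,\dots,C_s$ be the connected components of $G-T$. Note that $s\le\alpha$. A *grid* of order $s$ and width $d$ is a map $\xi:[d]^s\to\mathcal X$ such that $\xi_v$ is constant for $v\in T$, and $\xi_v(i)$ is an injective function of $i_j$ alone for $v\in C_j$. A grid of order zero is one point. Restricting all axes to subsets of a common size gives a *subgrid*, which is again a grid.

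The uniform distribution on a grid lies in $\mathcal D(G)$. Use one factor per vertex to restrict its range, and one factor per edge of $G-T$ to force equal indices at its ends.

Two cells of $[N]^s$ are *disjoint* if they differ in every coordinate. A *transversal* is a sequence $e_u=(\pi_1(u),\dots,\pi_s(u))$, $u\in[N]$, where the $\pi_j$ are permutations. For $t<N$, the cells $e_1,\dots,e_t,e_N$ of a uniform transversal have the law of independent uniform cells conditioned to be pairwise disjoint. Their total variation distance from independent uniform cells is therefore at most

$$\alpha(t+1)^2/N. \tag{2}$$

**Arrays.** An *array* of order $s$ is a function $F$ on a product $A_1\times\cdots\times A_s$ of nonempty finite sets. Its values are called *symbols*. A *line* is obtained by fixing all arguments but one. For a product distribution $\mu$ on the cells, let $p_{F,\mu}$ be the law of the symbol. For a probability vector $p$, let $\tau_L(p)$ be the mass outside its $L$ largest entries. The function $\tau_L$ is continuous in total variation.

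We say that $\mathcal H$ *shatters $F$ at width $d$* if there are a grid $\xi$ of order $s$ and width $d$, and injections $\lambda_i$ from the symbols of $F$ to $\mathcal Y$, with the following property. For all maps $a_j:[d]\to A_j$, some $h\in\mathcal H$ satisfies

$$h(\xi(i))=\lambda_i\big(F(a_1(i_1),\dots,a_s(i_s))\big)\qquad\text{for every }i\in[d]^s.$$

We write $F\circ a$ for the array inside the parentheses. The class *shatters* $F$ if it does so at every width.

**Tools.** We use four standard facts.

- *Box inequality.* Let $E$ have measure $\beta$ in a product of $s$ probability spaces, and draw $N$ independent points from each factor. All $N^s$ combinations lie in $E$ with probability at least $\beta^{N^s}$. This is Jensen's inequality applied once per factor.
- *Product Ramsey theorem* (Graham et al., 1990). For all $s,m,c,w$ there is $M$ such that every $c$-coloring of the width-$m$ subgrids of $[M]^s$ is constant inside some subgrid of width $w$.
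- *De Finetti–Ryll-Nardzewski theorem* (Kallenberg, 2005). An infinite random sequence in a countable set whose subsequences all have the same law is a mixture of i.i.d. sequences.
- *Loomis–Whitney inequality* (Loomis & Whitney, 1949; Finner, 1992). In a product of $s\ge2$ discrete probability spaces, a set of measure $p$ whose $s$ projections along the axes have measures $q_1,\dots,q_s$ satisfies $p^{s-1}\le\prod_jq_j$.

## 3 The Weak-to-List Law

**Theorem 1 (Undirected models).** *Let $G$ be an undirected graph with independence number $\alpha$.*

*(i) If $\alpha\ge2$ and $\gamma(\mathcal H)>0$, then for every $L\ge1$,*

$$\rho_L(\mathcal H)\le\left(1-\frac1\alpha\right)\left(\frac1{\alpha L\,\gamma(\mathcal H)^\alpha}\right)^{1/(\alpha-1)}.$$

*(ii) Let $\gamma,\varepsilon\in(0,1)$ and $L=\lceil\gamma^{-\alpha}\varepsilon^{1-\alpha}\rceil$. Then $\Lambda_G(\gamma,\varepsilon)\le L$. Moreover, for every $n_0$ there is $n=n(G,n_0,\gamma,\varepsilon)$ such that every class with $\mathfrak R_1(n_0;\mathcal H)\le1-\gamma$ has $\mathfrak R_L(n;\mathcal H)\le\varepsilon$.*

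*(iii) There is $c_\alpha>0$ such that $\Lambda_G(\gamma,\varepsilon)\ge c_\alpha\gamma^{-\alpha}\varepsilon^{1-\alpha}$ whenever $0<\gamma,\varepsilon\le c_\alpha$. Classes with finitely many labels witness this bound.*

**Theorem 2 (Directed models).** *Let $G$ be a directed acyclic graph. If $G$ has no unshielded collider, then Theorem 1 holds with $\alpha$ the independence number of its skeleton. Otherwise, for every $L$ there is a class with finitely many labels such that*

$$\gamma(\mathcal H)\ge\frac1{192}\qquad\text{and}\qquad\rho_L(\mathcal H)\ge\frac14.$$

*In that case $\Lambda_G(\gamma,\varepsilon)=\infty$ for all $\gamma\le1/192$ and $\varepsilon<1/4$.*

The upper bounds follow from a description of the spectrum of each individual class.

**Theorem 3 (Exact spectrum).** *Let $G$ be undirected. If $\gamma(\mathcal H)=0$, then $\rho_L(\mathcal H)=1$ for every $L$. If $\gamma(\mathcal H)>0$, then for every $L\ge1$,*

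$$\rho_L(\mathcal H)=\sup_{F,\mu}\tau_L(p_{F,\mu}), \tag{3}$$

*where $F$ ranges over the arrays shattered by $\mathcal H$ and $\mu$ over product distributions.*

For a complete graph, shattered arrays have order at most one, so $p_{F,\mu}$ can be any law on the symbols. Formula (3) then reads $(1-L/K)_+$, where $K$ is the largest number of symbols in a shattered array. The two cases of Theorem 3 cannot be merged. The unlearnable class of Natarajan dimension one of Brukhim et al. (2022) shatters only constant arrays.

## 4 Proof of the spectrum theorem

A shattered array gives a hard prior directly. The converse takes three steps. We arrange the sample on a grid, confine the labels to finite menus, and extract a shattered array from any sequence of hard grid games.

### 4.1 Hard priors from arrays

**Lemma 4 (Array prior).** *If $\mathcal H$ shatters an array $F$ of order $s$ at width $d$, then for every product distribution $\mu$,*

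$$\mathfrak R_L(n;\mathcal H)\ge(1-1/d)^{sn}\,\tau_L(p_{F,\mu}).$$

*Proof.* Let $D$ be uniform on the grid. Draw all values $a_j(u)\sim\mu_j$ independently, and take a target that realizes $F\circ a$. With probability $(1-1/d)^{sn}$, the test cell $i$ is disjoint from all training cells. Its symbol then has law $p_{F,\mu}$ and is independent of the training labels. Since $\lambda_i$ is injective, every $L$-list misses with probability at least $\tau_L(p_{F,\mu})$. □

If a line of $F$ has $k$ symbols, then some product distribution makes $p_{F,\mu}$ uniform on them. Lemma 4 gives

$$\mathfrak R_1(n;\mathcal H)\ge(1-1/d)^{sn}(1-1/k). \tag{4}$$

### 4.2 Grids and menus

**Lemma 5 (Grid sampler).** *For every $N\ge2$ and $\kappa>0$, there is a randomized procedure with the following properties. It reads a test point $x$ and a number of unlabeled training points that depends only on $G,N,\kappa$. It either fails or returns a grid $\xi$ of width $N$ and a transversal such that $\xi(e_1),\dots,\xi(e_{N-1})$ are training points and $\xi(e_N)=x$. When all points are drawn independently from $D\in\mathcal D(G)$:*

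*(a) Given success and $\xi$, the transversal is uniform.*

*(b) For every $E\subseteq\mathcal X$, it succeeds and returns a grid inside $E$ with probability at least $D(E)^{N^\alpha}-\kappa$. In particular, it fails with probability at most $\kappa$.*

The procedure fixes the coordinates at which $x$ takes a frequent value. The remaining components are conditionally independent and can be recombined across examples. Appendix A gives the proof.

**Lemma 6 (Finite menus).** *For all $n_0$ and $\gamma,\beta\in(0,1)$, every class with $\mathfrak R_1(n_0;\mathcal H)\le1-\gamma$ has a list learner of error at most $2\beta$ whose list size and sample size depend only on $G,n_0,\gamma,\beta$.*

*Proof.* Take a one-label learner $A$ with $n_0$ examples and worst-case accuracy at least $\gamma/2$. Choose $N>n_0+1$ with $\alpha(n_0+1)^2/N\le\gamma/4$, and put $\kappa=\beta^{N^\alpha}/2$. Define $A'$ by running the grid sampler, training $A$ on $\xi(e_1),\dots,\xi(e_{n_0})$, and predicting at $\xi(e_N)$.

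The uniform distribution on $\xi$ belongs to $\mathcal D(G)$. By Lemma 5(a) and (2), $A'$ is right with probability at least $\gamma/4$ given success and $\xi$. By Lemma 5(b), every set $E$ with $D(E)\ge\beta$ therefore satisfies

$$\mathbb P\{X\in E\text{ and }A'\text{ is right at }X\}\ge c:=\gamma\beta^{N^\alpha}/8.$$

Fix $D$ and $h$, and let $E$ be the set of points at which $A'$ is right with probability less than $c$. For this set the left side is less than $c$, so $D(E)<\beta$. The answers of $L$ independent runs of $A'$ thus miss with probability at most $\beta+(1-c)^L$. Take $L$ large. □

### 4.3 Extracting an array

Fix positive integers $k_1\le k_2\le\cdots$. Call $Z:[N]^s\to\mathbb N$ *admissible* if, for every $i\ge1$, at most a $4^{-i}$ fraction of its entries exceed $k_i$. There are finitely many admissible arrays for each $N$ and $s$.

A nonempty family $\mathcal A$ of admissible arrays defines a finite game. An adversary chooses $Z\in\mathcal A$. A predictor sees $t=\lfloor N^{1/3}\rfloor$ independent uniform cells with their entries, and gives $L$ guesses for the entry at one further uniform cell. Let $\operatorname{val}(\mathcal A)$ be the randomized minimax error.

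**Lemma 7 (Extraction).** *Let $s\ge1$ and $0<\eta<\beta$. Suppose that for infinitely many $N$ there is an admissible family $\mathcal A_N$ on $[N]^s$ with $\operatorname{val}(\mathcal A_N)\ge\beta$. Then there is an array $F$ with $\tau_L(p_{F,\mathrm{unif}})\ge\beta-2\eta$ such that, for every $d$, some $\mathcal A_N$ realizes all the arrays $F\circ a$ on one subgrid of width $d$.*

*Proof.* **Step 1: decorrelate the cells.** By the minimax theorem, some prior on $\mathcal A_N$ has Bayes risk at least $\beta$. Put $\bar Z=\min(Z,N)$. Let $W_u$ consist of $u$ independent uniform cells and their $\bar Z$-entries, and let $e,e'$ be two further independent uniform cells. The conditional entropies $\phi_u=\operatorname{Ent}(\bar Z(e)\mid e,W_u)$ lie in $[0,\ln N]$, and

$$\phi_u-\phi_{u+1}=I\big(\bar Z(e);\bar Z(e')\mid e,e',W_u\big).$$

Choose $u<t$ for which this is at most $(\ln N)/t$.

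Under the posterior given $W_u$, let $p_e$ be the law of $Z(e)$. Let $\Delta(e,e')$ be the total variation distance between the posterior law of $(\bar Z(e),\bar Z(e'))$ and the product of its marginals. Since $W_u$ is part of the predictor's information, and by Pinsker's inequality,

$$\mathbb E\,\tau_L(p_e)\ge\beta,\qquad\mathbb E\,\Delta(e,e')\le\sqrt{(\ln N)/(2t)}\longrightarrow0.$$

Consider the set of probability vectors

$$Q=\big\{p:\ \tau_L(p)\ge\beta-\eta,\ \ p(\{y>k_i\})\le2^{1-i}/\eta\ \text{ for all }i\big\}.$$

It is closed and tight, hence compact in total variation. The first condition holds for $p_e$ with probability at least $\eta$. By admissibility and Markov's inequality, the other conditions fail with total probability at most $\sum_i4^{-i}2^{i-1}\eta=\eta/2$. Hence $\mathbb P\{p_e\in Q\}\ge\eta/2$.

**Step 2: pass to a subgrid.** Fix $M$ and draw $M$ independent uniform indices on each axis. By the box inequality and Jensen's inequality over $W_u$, all $M^s$ cells have $p_e\in Q$ with probability at least $(\eta/2)^{M^s}$. The probability that an index repeats tends to zero with $N$. Cells in disjoint positions of $[M]^s$ are independent and uniform, so the probability that some such pair has $\Delta>1/M$ also tends to zero.

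For a large $N\ge M$, fix a favorable outcome of $W_u$ and the indices. We obtain a random array on $[M]^s$ that is supported on the restrictions of $\mathcal A_N$ to one subgrid. Its cell laws lie in $Q$. For disjoint cells and symbols $y,y'<M$,

$$\big|\mathbb P\{Z(e)=y,\ Z(e')=y'\}-p_e(y)p_{e'}(y')\big|\le1/M. \tag{5}$$

**Step 3: make the law homogeneous.** Fix $w$. For each $m\le w$, the laws on $\mathbb N^{[m]^s}$ with all cell marginals in $Q$ form a compact set. Partition it into finitely many parts of diameter at most $1/w$. Color each width-$m$ subgrid, read in increasing order, by the part containing its law.

Take $M$ large and apply the product Ramsey theorem successively for $m=1,\dots,w$. This gives a random array $Z^w$ on $[w]^s$ in which any two subgrids of equal width have laws within $1/w$. By compactness and a diagonal argument, a subsequence converges on every finite box to a random array $Z^\infty$ on $\mathbb N^s$.

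The law of $Z^\infty$ is unchanged when we pass to a subsequence on any axis. All its cells have a common law $p\in Q$. By (5), any two disjoint cells are independent.

**Step 4: choose $F$.** At most an $s/m$ fraction of the pairs of cells in $[m]^s$ fail to be disjoint. The frequency of a symbol $y$ in $Z^\infty|_{[m]^s}$ thus has mean $p(y)$ and variance at most $s/m$. The empirical law therefore converges to $p$ in total variation, in probability. For large $m$, some array $F$ on $[m]^s$ has positive probability and satisfies $\tau_L(p_{F,\mathrm{unif}})\ge\beta-2\eta$.

**Step 5: duplicate slices.** Suppose that a pattern $P$ on $[m_1]\times\cdots\times[m_s]$ has positive probability, and let $P_1,\dots,P_{m_1}$ be its slices along the first axis. The slices of $Z^\infty$ along that axis, restricted to $[m_2]\times\cdots\times[m_s]$, satisfy the de Finetti–Ryll-Nardzewski theorem. They are conditionally i.i.d. with some random law $\theta$, so

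$$\mathbb E\prod_{i\le m_1}\theta(P_i)>0.$$

It follows that $\mathbb E\prod_{i\le d}\theta(P_{a_1(i)})>0$ for every map $a_1:[d]\to[m_1]$. Applying this to each axis in turn shows that every $F\circ a$ has positive probability on $[d]^s$.

For fixed $d$ there are finitely many such arrays. All of them have positive probability under a single $Z^w$ far along the subsequence. That array is supported on the restrictions of one $\mathcal A_N$ to one subgrid. □

### 4.4 Assembling the learner

We treat a collection of classes at once, which will give the uniform sample size in Theorem 1(ii).

**Proposition 8.** *Let $\gamma\in(0,1)$, and let $\mathfrak C$ be a nonempty collection of classes with $\mathfrak R_1(n_0;\mathcal H)\le1-\gamma$. Put $\rho=\lim_n\sup_{\mathcal H\in\mathfrak C}\mathfrak R_L(n;\mathcal H)$. For every $\eta>0$ there is an array $F$ with $\tau_L(p_{F,\mathrm{unif}})\ge\rho-5\eta$ that is shattered at each width by some member of $\mathfrak C$.*

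*Proof.* If $\rho\le5\eta$, an array of order zero suffices. Assume otherwise. By Lemma 6, each $\mathcal H\in\mathfrak C$ has learners $B_1,B_2,\dots$ with errors at most $\eta8^{-i}$. Their list sizes $L_i$ and sample sizes do not depend on $\mathcal H$. Define admissibility using $k_i=L_1+\cdots+L_i$.

Fix $N\ge2$ and choose $I$ with $4^{-I}<N^{-\alpha}$. Train $B_1,\dots,B_I$ and concatenate their lists at each point. The *rank* of a label at a point is its first position in this menu, or infinity if it is absent. The true label of the test point has rank above $k_i$ with probability at most $\eta8^{-i}$, for each $i\le I$.

Run the grid sampler on fresh examples with $\kappa=\eta$. Each $h\in\mathcal H$ has an array of ranks on the returned grid. Let $\mathcal A$ be the family of those rank arrays that are admissible. The learner plays an optimal strategy for $\mathcal A$, with observed cells $e_1,\dots,e_t$ and test cell $e_N$, and translates the guessed ranks into labels. It answers arbitrarily when this is impossible.

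By Lemma 5(a), the test point is a uniform cell of the grid. Markov's inequality shows that the sampler succeeds and the target violates the $i$-th admissibility condition with probability at most $\eta2^{-i}$, for $i\le I$. The $I$-th condition forces every rank to be at most $k_I$, so it implies the later conditions. Using (2), the total error is at most

$$2\eta+v_N+\alpha(t+1)^2/N,$$

where $v_N$ is the supremum of $\operatorname{val}(\mathcal A)$ over the nonempty families that can arise from members of $\mathfrak C$. The sample size does not depend on $\mathcal H$. Hence $\liminf_Nv_N\ge\rho-2\eta$.

For infinitely many $N$ there are therefore families of a common order $s$ with value at least $\rho-3\eta$. Games of order zero have value zero, so $s\ge1$. Lemma 7 gives an array $F$ with the required tail.

On the subgrid supplied by Lemma 7, let $\lambda_i(y)$ be the label in position $y$ of the menu at cell $i$. Every symbol of $F$ occurs at this cell in some $F\circ a$, so it is the rank of a label there. Distinct ranks belong to distinct labels, and $\lambda_i$ is injective. Thus $F$ is shattered at width $d$. □

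*Proof of Theorem 3.* Choosing a random member of a list shows that $\gamma(\mathcal H)\ge(1-\rho_L(\mathcal H))/L$, which proves the first assertion. If $\gamma(\mathcal H)>0$, Proposition 8 applies to $\mathfrak C=\{\mathcal H\}$ and gives the upper bound in (3). Lemma 4 with $d\to\infty$ gives the lower bound. □

## 5 Proof of the weak-to-list law

### 5.1 From lines to tails

**Lemma 9 (Tail bound).** *Let $\alpha\ge2$. If $F$ has order at most $\alpha$ and every line has at most $k$ symbols, where $k\ge1$, then for every product distribution $\mu$,*

$$\tau_L(p_{F,\mu})\le\left(1-\frac1\alpha\right)\left(\frac{k^\alpha}{\alpha L}\right)^{1/(\alpha-1)}.$$

*Proof.* Add one-point axes to make the order $\alpha$, and write $p=p_{F,\mu}$. Let $q_j(y)$ be the probability that the line in direction $j$ through a $\mu$-random cell contains $y$. Then $\sum_yq_j(y)\le k$. Loomis–Whitney and the AM–GM inequality give

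$$\sum_yp(y)^{1-1/\alpha}\le\sum_y\prod_jq_j(y)^{1/\alpha}\le\frac1\alpha\sum_j\sum_yq_j(y)\le k.$$

Let $z=p_{(L)}^{1-1/\alpha}$, where $p_{(L)}$ is the $L$-th largest entry. The top $L$ entries contribute at least $Lz$ to the left side. Every other entry satisfies $p(y)^{1/\alpha}\le z^{1/(\alpha-1)}$. Hence

$$\tau_L(p)\le z^{1/(\alpha-1)}(k-Lz).$$

The right side is largest at $z=k/(\alpha L)$. □

*Proof of Theorem 1(i) and (ii).* Letting $d\to\infty$ and then $n\to\infty$ in (4) shows that each line of a shattered array has at most $1/\gamma(\mathcal H)$ symbols. Theorem 3 and Lemma 9 give (i).

Now let $L=\lceil\gamma^{-\alpha}\varepsilon^{1-\alpha}\rceil$. An array of order at most $\alpha$ with at most $1/\gamma$ symbols per line has $\tau_L\le(1-1/\alpha)\varepsilon$. For $\alpha\ge2$ this follows from Lemma 9, and for $\alpha=1$ the array has at most $L$ symbols. Theorem 3 gives $\Lambda_G(\gamma,\varepsilon)\le L$.

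Finally, apply Proposition 8 to all classes with $\mathfrak R_1(n_0;\mathcal H)\le1-\gamma$. By (4) with $n=n_0$ and $d\to\infty$, the resulting arrays have at most $1/\gamma$ symbols per line. Thus $\rho\le(1-1/\alpha)\varepsilon<\varepsilon$, and one finite $n$ serves all these classes. □

### 5.2 Sharpness

Fix an independent set $\{v_1,\dots,v_\alpha\}$ of $G$. Let $\mathcal X_{v_j}=\mathbb N$ and let all other factors be single points. Then $\mathcal D(G)$ is the family of product distributions. For an array $F$ of order $\alpha$, whose axes may here be countably infinite, define

$$\mathcal H_F=\big\{x\mapsto F(a_1(x_{v_1}),\dots,a_\alpha(x_{v_\alpha})):\ a_j:\mathbb N\to A_j\big\}.$$

**Lemma 10 (Realization).** $\rho_L(\mathcal H_F)=\sup_\mu\tau_L(p_{F,\mu})$.

*Proof.* The class shatters every finite subarray of $F$, and finitely supported product distributions are dense. Lemma 4 gives the lower bound.

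For any marginal and target, the label has law $p_{F,\mu}$ for some product distribution $\mu$. Its empirical law has expected $\ell_2$ error at most $n^{-1/2}$. Outputting the $L$ most frequent labels therefore has error at most $\tau_L(p_{F,\mu})+2Ln^{-1/2}$. □

We need an array with a long tail under the uniform distribution and a heavy symbol under every product distribution. A random mask supplies the dependence on $\gamma$, and a parity constraint supplies the dependence on $\varepsilon$.

*Proof of Theorem 1(iii).* Put $C=4\sqrt{\alpha\ln(1+4\alpha)}$. Appendix B.1 shows that for each $k$ there is $\sigma:[k]^\alpha\to\{\pm1\}$, positive on at least half of the cells, such that

$$\Big|\sum_a\sigma(a)\prod_ju_j(a_j)\Big|\le C\sqrt k\,\prod_j\|u_j\|_2\qquad\text{for all }u_j\in\mathbb R^k. \tag{6}$$

Let every axis of $F$ be $[k]\times\mathbb Z_t$. Call the cell $((a_j,b_j))_j$ *marked* if $\sigma(a)=1$ and $\sum_jb_j=0$. Give each marked cell its own nonzero symbol, and give all other cells the symbol $0$.

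There are at least $k^\alpha t^{\alpha-1}/2$ marked cells, each of uniform mass $(kt)^{-\alpha}$. By Lemma 10,

$$\rho_L(\mathcal H_F)\ge\frac1{4t}\qquad\text{whenever }L\le k^\alpha t^{\alpha-1}/4. \tag{7}$$

We claim that $\gamma(\mathcal H_F)\ge1/(8C^2k)$. Fix a product distribution. If the symbol $0$ has mass at least $1/(8\alpha)$, it is heavy enough, since $C^2\ge\alpha$. Otherwise $\sum_jb_j=0$ with probability above $1-1/(8\alpha)$. Conditioning on the other summands shows that each $b_j$ takes some value $b_j^*$ with at least this probability.

The event $b=b^*$ thus has probability at least $7/8$. Given this event, the $a_j$ are independent with some laws $\nu_j$, and $\sigma(a)=-1$ has probability at most $1/7$. So $\mathbb E[\sigma(a)\mid b=b^*]\ge1/2$, and (6) gives

$$\frac14\le C^2k\prod_j\|\nu_j\|_2^2\le C^2k\prod_j\|\nu_j\|_\infty.$$

Some single cell therefore has mass at least $7/(32C^2k)$, and so does its symbol. Lemma 10 proves the claim.

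For $\gamma\le1/(8C^2)$ and $\varepsilon\le1/8$, take $k=\lfloor1/(8C^2\gamma)\rfloor$ and $t=\lfloor1/(8\varepsilon)\rfloor$. Then $\gamma(\mathcal H_F)\ge\gamma$, and the risk in (7) is at least $2\varepsilon$. Hence $\Lambda_G(\gamma,\varepsilon)\ge\frac14(16C^2\gamma)^{-\alpha}(16\varepsilon)^{1-\alpha}$. □

## 6 What a collider destroys

Suppose first that the directed graph has no unshielded collider. Each vertex then forms a clique with its parents, so every distribution in the model factors over the skeleton. Conversely, take a factorization over the skeleton and the last vertex in a topological order. Its neighbors are its parents. The factors containing it split into a probability kernel and a function on the clique of parents, and induction applies. The directed and undirected models coincide, as is well known (Lauritzen, 1996). This proves the first part of Theorem 2.

Now let $1\to3\leftarrow2$ be an unshielded collider, and make all other factors single points. The model consists of independent $x_1,x_2$ and an arbitrary kernel for $x_3$. We use $x_3$ to carry a hash of two hidden types. The hash will leave many candidates under the uniform distribution, but few whenever the default label is rare.

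**The class.** Given $L$, let $m$ be a sufficiently large power of two and $q=\lfloor m^2/(4L)\rfloor$. Let $\sigma$ be the $m\times m$ Sylvester–Hadamard matrix. It has operator norm $\sqrt m$, and at least half of its entries are positive. Appendix B.2 gives a function $f:[m]^2\to[q]$ with two properties.

- (H1) It is at most three-to-one on every row and every column.
- (H2) Take any $i\le m^{2/3}$ rows, or any $i\le m^{2/3}$ columns, and let $n_z$ count their cells with hash $z$. Then $\sum_z(n_z-7)_+\le4i$.

Let $\mathcal X_1=\mathcal X_2=\mathbb N$ and $\mathcal X_3=[q]$. For $a,b:\mathbb N\to[m]$, define

$$h_{a,b}(x)=\begin{cases}(a(x_1),b(x_2))&\text{if }\sigma(a(x_1),b(x_2))=1\text{ and }x_3=f(a(x_1),b(x_2)),\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal H$ consist of all these functions.

**Lists fail.** Draw $a$ and $b$ uniformly at random on $[d]$. Let $x_1,x_2$ be uniform on $[d]$, and set $x_3=f(a(x_1),b(x_2))$. With probability $(1-1/d)^{2n}$, neither the test value $x_1$ nor the test value $x_2$ occurs in its coordinate of the sample. The type pair is then uniform on $[m]^2$ and independent of the sample and of $(x_1,x_2)$.

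The learner's lists for the $q$ possible values of $x_3$ contain at most $qL\le m^2/4$ pairs in total. At least $m^2/2$ pairs have $\sigma=1$, so the conditional error is at least $1/4$. Letting $d\to\infty$ gives $\mathfrak R_L(n;\mathcal H)\ge1/4$ for every $n$.

**Weak learning succeeds.** There are finitely many predictors that depend only on $x_3$. Empirical risk minimization approaches the best of them, uniformly over marginals and targets. It suffices to show that one of them always has accuracy at least $1/192$.

Let $\mu,\nu$ be the laws of $a(x_1),b(x_2)$, and put $\delta=1/64$. If the label $0$ has probability at least $\delta$, predict it. Assume otherwise. If $f$ is at most $c$-to-one on a set $R\subseteq[m]^2$, then guessing a random preimage of $x_3$ in $R$ has accuracy at least

$$\frac{(\mu\otimes\nu)(R)-\delta}{c}. \tag{8}$$

Some deterministic predictor does at least as well. If $\mu$ or $\nu$ has an atom of mass at least $2\delta$, take $R$ to be its row or column. By (H1), the accuracy is at least $\delta/3=1/192$. We may therefore assume that all atoms are below $2\delta$.

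Let $A$ and $B$ be the sets of atoms of $\mu$ and $\nu$ with mass at least $m^{-2/3}$. The restrictions of $\mu$ to $A^c$ and of $\nu$ to $B^c$ have Euclidean norms at most $m^{-1/3}$. The operator norm of $\sigma$ gives

$$\delta>\mathbb P\{\sigma=-1\}\ge\tfrac12\big(\mu(A^c)\nu(B^c)-m^{-1/6}\big).$$

For large $m$, it follows that $\mu(A)\ge1/2$ or $\nu(B)\ge1/2$. By symmetry assume the former. Note that $|A|\le m^{2/3}$.

Scan the rows of $A$ in decreasing order of $\mu$. Discard a cell whenever seven earlier cells have the same hash. By (H2), at most $4i$ cells are discarded from the first $i$ rows. Summation by parts shows that the row weights of the discarded cells add up to at most $4$. Their total mass is therefore at most $4\cdot2\delta=1/8$.

The remaining cells of $A\times[m]$ have mass at least $3/8$, and $f$ is at most seven-to-one on them. Now (8) exceeds $1/192$. This completes the proof of Theorem 2. □

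## 7 Which accuracies occur

Distribution-free optimal accuracies are zero or reciprocals of integers. Undirected models admit more values, but the positive ones remain discrete. For a finite array put $\gamma(F)=\min_\mu\max_yp_{F,\mu}(y)$, and let $\Gamma_s$ be the set of these numbers over arrays of order $s$.

**Corollary 11 (Accuracy levels).** *For an undirected graph with independence number $\alpha$, the set of all values $\gamma(\mathcal H)$ is $\{0\}\cup\Gamma_\alpha$. Its members are algebraic, and only finitely many exceed any positive threshold. The three largest members of $\Gamma_2$ are $1$, $1/2$, and $4/9$. The set $\Gamma_3$ contains $6\sqrt{21}-27$.*

For two independent inputs, any class learnable with accuracy above $4/9$ is thus learnable with accuracy arbitrarily close to $1/2$. Appendix C proves the corollary and computes the cluster example from the introduction.

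Multiplicativity of accuracy also fails for coupled inputs. The class of sums $a(x_1)+b(x_2)\in\{0,1,2\}$, with arbitrary $a,b:\mathbb N\to\{0,1\}$, has accuracy $4/9$ under product marginals. Take its Cartesian square, and assume only that the pair of first inputs is independent of the pair of second inputs. Each task still has independent inputs.

The square shatters the addition table of $\{00,11\}$ and $\{00,01,10\}$. This is a classical code for the binary adder channel (Kasami & Lin, 1976), and its six sums are distinct. By Lemma 4, the square has accuracy at most $1/6<(4/9)^2$.

## 8 Related work and discussion

**Lists and boosting.** Charikar & Pabbaraju (2023) characterize distribution-free list learnability. Brukhim et al. (2023) prove the weak-to-list conversion that corresponds to $\alpha=1$, and Bressan et al. (2024) extend its thresholds to general cost matrices. Dewasurendra (n.d.) determines the list spectrum of Cartesian products, answering a question of Hanneke et al. (2024). That paper is our starting point. We take from it both the object of study and the use of ordered posterior masses. All these results allow arbitrary marginals. The distribution-specific booster of Feldman (2010) preserves the marginal, but it concerns binary labels and needs an agnostic weak learner.

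**Independent inputs.** Livni & Mansour (2019), Coregliano & Malliaris (2024), and Holzman et al. (2026) characterize uniform estimation or learnability under product-type distributions through restrictions to lines. Recombining sample coordinates into a grid is taken from this line of work. Those characterizations concern vanishing error. Theorems 1–3 concern the classes for which the error does not vanish.

**Methods.** Step 1 of Lemma 7 is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Step 3 follows the spreading-model construction of Brunel & Sucheston (1974). The box inequality is the convexity argument behind the theorem of Erdős (1964) on complete partite hypergraphs. Appendix B.1 is a standard net argument.

**Limitations.** The learners are information-theoretic. The sample size in Theorem 1(ii) comes from compactness, and we give no explicit bound on it. The two sides of (1) differ by a factor that depends on $\alpha$. We assume realizability and countable spaces, and all variables of the graphical model are observed. Theorem 3 separates out the case $\gamma(\mathcal H)=0$ but gives no combinatorial test for it.

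## 9 Conclusion

Under an undirected model, the independence number sets the number of guesses needed to turn weak accuracy into small error. The identity $K\gamma=1$ and the linear spectrum belong to independence number one. With more independence, the worst-case spectrum becomes a power law in the list size, and new accuracy levels appear. Under a directed model, a single unshielded collider removes every such guarantee.

## Reproducibility statement

The paper contains no experiments or computer-assisted steps. The external theorems used in the main arguments are stated in Section 2. Sections 4–6 and Appendices A and B prove the three theorems. Appendix C proves Corollary 11 and the numerical claims.

## References

Marco Bressan, Nataly Brukhim, Nicolò Cesa-Bianchi, Emmanuel Esposito, Yishay Mansour, Shay Moran, and Maximilian Thiessen. Of dice and games: A theory of generalized boosting. *arXiv:2412.08012*, 2024.

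Nataly Brukhim, Daniel Carmon, Irit Dinur, Shay Moran, and Amir Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

Nataly Brukhim, Amit Daniely, Yishay Mansour, and Shay Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In *NeurIPS*, 2023.

Antoine Brunel and Louis Sucheston. On B-convex Banach spaces. *Mathematical Systems Theory*, 7, 1974.

Moses Charikar and Chirag Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

Leonardo N. Coregliano and Maryanthe Malliaris. High-arity PAC learning via exchangeability. *arXiv:2402.14294*, 2024.

Pahan Dewasurendra. The list spectrum of product classes. Manuscript, n.d.

Paul Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 1964.

Vitaly Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.

Helmut Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

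Ronald L. Graham, Bruce L. Rothschild, and Joel H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

Steve Hanneke, Shay Moran, and Tom Waknine. Open problem: Direct sums in learning theory. In *COLT*, 2024.

Ron Holzman, Shay Moran, and Alexander Shlimovich. Uniform laws of large numbers in product spaces. In *COLT*, 2026.

Olav Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

Tadao Kasami and Shu Lin. Coding for a multiple-access channel. *IEEE Transactions on Information Theory*, 22, 1976.

Steffen L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

Roi Livni and Yishay Mansour. Graph-based discriminators: Sample complexity and expressiveness. In *NeurIPS*, 2019.

Lynn H. Loomis and Hassler Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 55, 1949.

Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

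Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

## A Proof of the grid sampler lemma

**The procedure.** Choose an integer $J\ge2rN^2/\kappa$. Put $u_0=0$ and $u_{j+1}=u_j+J(u_j+1)^r$. Let $V_v^j$ be the set of values taken in coordinate $v$ by the first $u_j$ training points.

Draw $j$ uniformly from $\{0,\dots,J-1\}$. Partition each $\mathcal X_v$ into the singletons of $V_v^j$ and one remaining part. This divides $\mathcal X$ into at most $(u_j+1)^r$ boxes. Let $B$ be the box containing $x$, let $T=\{v:x_v\in V_v^j\}$, and let $C_1,\dots,C_s$ be the components of $G-T$.

After the first $u_J$ training points, read $n'\ge2N(u_J+1)^r/\kappa$ more. Let $z^1,\dots,z^{N-1}$ be the first of these that lie in $B$, and put $z^N=x$. Fail if there are too few, or if two of the $z^u$ agree in a coordinate outside $T$.

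Otherwise draw independent uniform permutations $\pi_1,\dots,\pi_s$ of $[N]$. Let $\xi(i)$ equal $x$ on $T$ and equal $z^{\pi_l^{-1}(i_l)}$ on each $C_l$. This is a grid, and $\xi(e_u)=z^u$ for the transversal given by the permutations.

**Uniformity.** For the analysis, extend the training sequence indefinitely, so that the $z^u$ and the map $\xi$ are always defined. Condition on the partition, on $B$, and on the waiting time for $z^{N-1}$. The points $z^1,\dots,z^N$ are then independent with law $D(\cdot\mid B)$.

The box fixes the coordinates in $T$, and each clique meets at most one component of $G-T$. Hence $D(\cdot\mid B)$ is a product over the components. The law of $\xi$ is thus the same for every choice of permutations, so $\xi$ is independent of them. Success depends only on $\xi$ and the waiting time. This proves (a).

**Failure probability.** Given the partition, the expectation of $1/D(B)$ is at most the number of boxes. The expected waiting time is therefore at most $N(u_J+1)^r$. It exceeds $n'$ with probability at most $\kappa/2$.

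Fix $v$, write $D_v$ for its marginal, and draw $x'$ from $D(\cdot\mid B)$ independently of $x$ given $B$. The events $x_v\in V_v^{j+1}\setminus V_v^j$ are disjoint for different $j$, so the one selected has probability at most $1/J$. Next, for each $j$, the inequality $p(1-p)^u\le1/u$ gives

$$\mathbb P\{x_v\notin V_v^{j+1},\ x'_v=x_v\}\le\mathbb E\left[(1-D_v(x_v))^{u_{j+1}-u_j}\,\frac{D_v(x_v)}{D(B)}\right]\le\frac{(u_j+1)^r}{u_{j+1}-u_j}=\frac1J.$$

Thus $\mathbb P\{v\notin T,\ x'_v=x_v\}\le2/J$. Every pair of the $z^u$ has the same conditional law as $(x,x')$. A collision outside $T$ therefore has probability at most $rN^2/J\le\kappa/2$.

**Containment.** By the box inequality, the image of $\xi$ lies in $E$ with conditional probability at least $D(E\mid B)^{N^s}\ge D(E\mid B)^{N^\alpha}$. Averaging and applying Jensen's inequality gives at least $D(E)^{N^\alpha}$. Subtracting the failure probability proves (b). □

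## B Two random constructions

### B.1 The sign array

Choose the signs independently and uniformly. The unit sphere of $\mathbb R^k$ has a $1/(2\alpha)$-net of size at most $(1+4\alpha)^k$. For fixed unit vectors, Hoeffding's inequality shows that the left side of (6) exceeds $C\sqrt k/2$ with probability at most $2(1+4\alpha)^{-2\alpha k}$.

By a union bound, some $\sigma$ obeys the bound $C\sqrt k/2$ on all tuples from the net. Replace the arguments by net points one at a time. This shows that the supremum $U$ over unit vectors satisfies $U\le C\sqrt k/2+U/2$, which is (6). Negate $\sigma$ if fewer than half of its entries are positive.

### B.2 The hash

Choose $f$ uniformly at random, with $L$ fixed and $m\to\infty$. We may assume $q\ge m^2/(8L)$. Property (H1) fails with probability at most $2m\cdot m^4/q^3=o(1)$.

Fix $i$ rows, where $1\le i\le m^{2/3}$, and put $\lambda=8Lm^{-1/3}$. Then $im/q\le\lambda$. Suppose the sum in (H2) is at least $u=4i$. Then there are distinct hashes $z_1,\dots,z_j$ and positive integers $u_1+\cdots+u_j=u$ with $n_{z_l}\ge7+u_l$ for every $l$.

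For fixed hashes and integers, a union bound over the cells involved bounds this probability by $\lambda^{7j+u}$. There are at most $m^{2j}$ choices of hashes and fewer than $2^u$ compositions of $u$. Since $m^2\lambda^7\le1$ for large $m$, the total is at most $(2\lambda)^{4i}$.

Summing over all sets of rows and of columns gives at most $2\sum_{i\ge1}(16m\lambda^4)^i=o(1)$. Both properties therefore hold for some $f$.

## C Accuracy levels and examples

### C.1 Discreteness

Let $\mu$ attain $g=\gamma(F)$. Start with each symbol in its own group, and repeatedly merge two groups that each have mass at most $g/2$. At the end every group has mass at most $g$, and there are $q\le2/g+1$ groups.

The law of the group is a convex combination of its laws on the slices along the first axis. By Carathéodory's theorem, we can change $\mu_1$ to have at most $q$ atoms while preserving this law. Repeat on each axis. The resulting subarray $F'$ has sides at most $q$ and satisfies $\gamma(F')\le g$. The reverse inequality holds because $F'$ is a subarray of $F$.

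Up to renaming symbols, there are finitely many arrays of a given order with bounded sides. Hence $\Gamma_\alpha$ is finite above every positive threshold. Each $\gamma(F)$ is first-order definable over the real field without parameters, so it is algebraic by the Tarski–Seidenberg theorem.

If $\gamma(\mathcal H)>0$, Theorem 3 expresses it as an infimum of members of $\Gamma_\alpha$, after padding arrays with one-point axes. These members form a finite set, so the infimum is attained. Conversely, Lemma 10 realizes each member of $\Gamma_\alpha$. Applied to an infinite array with distinct entries, it realizes zero.

### C.2 The stated values

For $s\ge2$, consider the array on $\{0,1\}^s$ with one symbol at the all-zero corner, a second at the all-one corner, and a third elsewhere. Write the larger corner mass as $x^s$. By Hölder's inequality, the other corner has mass at most $(1-x)^s$.

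If $x\le1/2$, the third symbol has mass at least $1/2$. If $x\ge1/2$, it has mass at least $1-x^s-(1-x)^s$. This bound decreases in $x$ and is attained by identically distributed coordinates. The optimum therefore solves

$$2x^s+(1-x)^s=1,\qquad x>1/2.$$

For $s=2$ this gives $x=2/3$ and accuracy $4/9$. For $s=3$ it gives $x=(\sqrt{21}-3)/2$ and accuracy $6\sqrt{21}-27$.

A matrix with one symbol has accuracy $1$, and a matrix with two has accuracy $1/2$. Suppose it has at least three. If some line has three symbols, the accuracy is at most $1/3$. Otherwise, after transposing if necessary, some row has exactly two symbols. A third symbol occurs in another row. Take these two rows, the column of the third symbol, and a column where the first row takes its other value. This $2\times2$ submatrix has at least three symbols.

Its accuracy is $1/4$ if all four entries differ, $1/3$ if a symbol repeats on a line, and $4/9$ if a symbol repeats on a diagonal. This completes the proof of Corollary 11.

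### C.3 The cluster class

For positive integers $a,b$, let $F(a,b)=a$ if $a=b$ and $F(a,b)=0$ otherwise. Let $p_1\ge p_2\ge\cdots$ be the masses of the nonzero symbols under a product distribution. The Cauchy–Schwarz inequality gives $\sum_i\sqrt{p_i}\le1$.

For $L\ge2$, put $w=\sqrt{p_L}$. The list containing $0$ and the top $L-1$ nonzero symbols misses mass at most

$$w\big(1-(L-1)w\big)\le\frac1{4(L-1)}.$$

Uniform distributions on $2(L-1)$ common names have $\tau_L$ equal to this bound. Lemma 10 gives $\rho_L(\mathcal H_F)=1/(4(L-1))$.

For $L=1$, put $w=\sqrt{p_1}$. The nonzero symbols have total mass at most $\min\{w,\ w^2+(1-w)^2\}$. If $w\le2/3$, this is at most $5/9$, so the symbol $0$ has mass at least $4/9$. If $w\ge2/3$, then $p_1\ge4/9$. The weights $(2/3,1/3)$ on both axes attain the bound, so $\gamma(\mathcal H_F)=4/9$.
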